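\documentclass[11pt]{llncs}

\usepackage{amssymb,amsmath}
\usepackage{tikz}
\usetikzlibrary{arrows,shapes}

\newcommand{\win}{\mathit{Win}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}

\begin{document}
\title{Best-Effort Strategies against\\ Handicapped Opponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study games on finite graphs, with prefix-independent goals, in which
Player~2 plays to win but has fewer moves than the graph shows, and Player~1
does not know which ones she lacks. One admissible strategy copes with all
finite-state handicaps of this kind: it wins every play that remains in the
winning region of the true game.

Our main result concerns the memory that such strategies need. Suppose that
the true game has at most $k$ states and is won by an unknown one of $\kappa$
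given positional strategies. Then $\kappa\cdot\sep(k)$ memory states suffice,
where $\sep(k)$ is the size of the smallest separating automaton for the goal.
For parity goals and $2\le\kappa\le 2^{k/11}$, this is optimal in the worst
case, up to a factor polynomial in $k$ and the number of priorities. A similar
lower bound holds for every positional goal with a neutral color, once two
dominant colors are added. In particular, merging just two positional
strategies in a parity game takes $k^{\Theta(\log k)}$ memory states in the
worst case. If handicaps may have hidden states, the parity bound also holds
for almost-surely winning strategies with private random memory. To prove
this, we extend the universal-tree lower bound to probabilistic automata.
\end{abstract}

\section{Introduction}

Two-player games on finite graphs are a standard model for the synthesis of
reactive controllers~\cite{PR89,EJ91}. Player~1 is the controller, Player~2 is
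its environment, and a winning strategy is a controller that meets its goal
whatever the environment does. Often no such strategy exists, and a controller
has to be built all the same.

Faella~\cite{Fae08} gave two reasons why it matters how Player~1 behaves in
losing states. The environment may not be hostile. Or it may be hostile, but
weaker than the model says, because the model over-approximates its moves. He
proposed to use \emph{admissible}, that is undominated,
strategies~\cite{Ber07}, and showed that they need no memory when the goal is
positional and prefix-independent. These strategies have since become the
basis of best-effort synthesis~\cite{Fae09,ADR21}.

This paper is about the second reason, for which admissibility is not enough.
In Figure~\ref{fig-doors}, Player~1 owns $s_0$ and wants to reach $t$. Always
moving to $s_2$ is admissible. Now suppose that the real opponent cannot move
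from $s_1$ to $s_0$. Then every state is winning, and yet she defeats this
strategy. The other positional strategy fails in the symmetric case. To win in
both cases, Player~1 has to remember what he has tried.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[bend angle=18, shorten >=2pt, shorten <=2pt, semithick]
 \node[circle,draw]    (s0) at (0,0)      {$s_0$};
 \node[rectangle,draw] (s1) at (2,0.7)    {$s_1$};
 \node[rectangle,draw] (s2) at (2,-0.7)   {$s_2$};
 \node[rectangle,draw,very thick] (t) at (4,0) {$t$};
 \path[-stealth'] (s0) edge[bend left] (s1) edge[bend left] (s2)
   (s1) edge[bend left] (s0) edge (t)
   (s2) edge[bend left] (s0) edge (t)
   (t) edge[loop right] ();
\end{tikzpicture}
\caption{Admissible strategies may fail to exploit a missing move.}
\label{fig-doors}
\end{figure}

\subsubsection{Handicaps.}
We call \emph{handicap} a finite game that the given one over-approximates.
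It is \emph{simple} if it just lacks some moves of Player~2. In general, the
moves she has may depend on a state that the model does not show.

No strategy can win under every handicap that makes victory possible, because
Player~1 may face an irrevocable choice before he has learned anything. We
show that this is the only obstacle. For every prefix-independent goal, there
is an admissible strategy that wins every play which stays in the winning
region of some handicap (Theorem~\ref{thm-exists}). We call such strategies
\emph{tenacious}. Making the irrevocable choices well is a different matter.
Even when one strategy wins under all simple handicaps that allow it, finding
its first move is NP-hard (Theorem~\ref{thm-hard}).

Several earlier works let Player~1 face more than one environment. A strategy
can be admissible for a whole chain of environment specifications at
once~\cite{ADLMR21}. Multiple-environment Markov decision processes come with
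an explicit list of environments~\cite{RS14}, and may require memory
exponential in its length~\cite{VJJ23}. Hunter, P\'erez and
Raskin~\cite{HPR17} minimize regret against positional opponents, and prove
hardness results related to Theorem~\ref{thm-hard}. Recent preprints treat
partially known opponents~\cite{AA26} and adaptive strategies in GR(1)
games~\cite{KMS26}. Here the handicaps are not listed, and our upper bounds do
not depend on how many there are.

\subsubsection{Memory.}
As in~\cite{Fae08}, we measure the cost of a criterion by the memory that it
requires. Suppose that the possible handicaps have at most $k$ states, and
that each is won by one of $\kappa$ positional strategies. Player~1 can try
these strategies in turn, and move on when a monitor rejects the current one.
The idea is an old one, both in learning~\cite{Gol67} and in adaptive
control~\cite{FB86}. A suitable monitor is a \emph{separating automaton}.
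These automata were introduced in~\cite{BC18} to explain the quasi-polynomial
algorithm for parity games~\cite{CJKLS17}, and their size is governed by
universal trees and graphs~\cite{CDFJLP19,CFGO22}. If the smallest one has
$\sep(k)$ states, we obtain a tenacious strategy with $\kappa\cdot\sep(k)$
memory states (Theorem~\ref{thm-upper}).

Our main contribution is that, in the worst case, no other design does much
better.
\begin{itemize}
\item Take any positional prefix-independent goal with a neutral color, and
add two dominant colors to it. There are simple handicaps with
$O(k+\log\kappa)$ states against which deterministic strategies need
$\kappa\cdot\sep(k)/4k$ memory states, for every power of two $\kappa\ge2$
(Theorem~\ref{thm-det}).
\item For parity goals and handicaps with hidden states, the bound persists,
up to a polynomial factor, when Player~1 updates his memory at random, hides
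it from Player~2, and only has to win almost surely (Theorem~\ref{thm-rand}).
\end{itemize}
Thus, a parity game can have two positional strategies, one of which is bound
to win, while every strategy that wins in both cases needs
$k^{\Omega(\log k)}$ memory states. The size of universal trees is known as a
limit on one family of algorithms. Here it bounds the controller itself,
however that controller is computed.

The second result needs a lower bound for probabilistic separating automata
(Theorem~\ref{thm-monitor}). The bound of Czerwi\'nski et
al.~\cite{CDFJLP19} covers nondeterministic automata, and uses the fact that
they have no losing cycle. A probabilistic automaton may have many losing
cycles, provided that it leaves them almost surely. We reach the recurrence
of~\cite{CDFJLP19} by a different argument.

\section{Definitions}

A \emph{game} $G$ has a finite set of states $S$, partitioned into $S_1$ and
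$S_2$, a finite set of \emph{moves}, and a \emph{goal} $F\subseteq C^\omega$,
where $C$ is a finite set of colors. Each move has a source, a target and a
color. Parallel moves are allowed, and every state has a move. Games colored
on states, as in~\cite{Fae08}, are obtained by giving each move the color of
its source. A \emph{play} is an infinite path. It is \emph{winning} if its
color sequence belongs to $F$.

\emph{Throughout the paper, goals are prefix-independent}: $cw\in F$ if and
only if $w\in F$. The \emph{parity} goal with $d$ priorities has
$C=\{0,\dots,d-1\}$, and asks that the largest color seen infinitely often be
even. Logarithms are in base~2.

\subsubsection{Strategies.}
A strategy of Player~$i$ chooses a move after each finite path that ends in
$S_i$. Unless we say otherwise, strategies belong to Player~1. A strategy
\emph{wins from} $s$ if all plays from $s$ that are consistent with it are
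winning. We write $\win(G)$ for the set of \emph{winning} states, those from
which some strategy wins. By prefix-independence, a strategy that wins from
$s$ keeps the play in $\win(G)$. A state is \emph{c-winning} if some winning
play starts in it.

A strategy with memory $M$ has an initial element of $M$, chooses its moves
from the current state and memory, and updates the memory after each move of
either player, as a function of that move. It is \emph{positional} if $|M|=1$.
In a \emph{randomized} strategy, the initial memory, the moves and the updates
are drawn from probability distributions. Player~2 sees the moves, but not the
memory. A goal is \emph{positional} if every game with that goal has a
positional strategy that wins from all winning states. Parity goals are
positional~\cite{EJ91}.

\subsubsection{Handicaps.}
A \emph{handicap} of $G$ is a game $H$ with the same goal, together with a
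\emph{projection} of its states and moves to those of $G$. The projection
preserves owners, sources, targets and colors. On the moves that leave a given
state of $H$, it is injective. If that state belongs to Player~1, then every
move that leaves its projection is obtained. The handicap is \emph{simple} if
the projection is a bijection on states.

A path of $G$ has at most one lift from each state of $H$. Strategies of $G$
are played in $H$ through the projection, so they do not see the state of $H$.
A handicap is \emph{fatal} if each of its states that projects to a c-winning
state of $G$ belongs to $\win(H)$.

\subsubsection{Separators.}
An \emph{$F$-graph} is a finite graph, with colored edges, all of whose
infinite paths have their color sequence in $F$. A \emph{$k$-separator} for
$F$ is a deterministic automaton over $C$ with a partial transition function.
It accepts the words on which its run is infinite. It must accept the color
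sequences of all infinite paths of all $F$-graphs with at most $k$ vertices,
and only words of $F$. There are finitely many such graphs, so the subset
construction yields a $k$-separator. We write $\sep_F(k)$ for the least number
of states of one.

Let
\[
 b(k,h)=\binom{\lfloor\log k\rfloor+h}{h}.
\]
The parity goal with $d$ priorities has $k$-separators with at most
$(kd)^{O(1)}\cdot b(k,\lfloor d/2\rfloor)$ states, whose transitions can be
computed in time polynomial in $k$ and $d$~\cite{JL17,CDFJLP19}.

\subsection{Good Strategies}

We use the following criteria for a strategy $\sigma$ of $G$.
\begin{itemize}
\item It is \emph{admissible} if no strategy wins against a strictly larger
set of pairs made of an initial state and a strategy of Player~2.
\item It \emph{beats} a handicap $H$ if it wins in $H$ from every state of
$\win(H)$. A randomized strategy beats $H$ \emph{almost surely} if, from each
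such state and against each strategy of Player~2 in $H$, the play is winning
with probability~1.
\item It is \emph{tenacious} against $H$ if a play consistent with $\sigma$ is
winning whenever one of its suffixes is the projection of a path inside
$\win(H)$.
\end{itemize}
Tenacity only looks at a suffix, so it also covers an opponent whose handicap
sets in after an unknown delay.

We rely on the following characterization~\cite[Theorem~2]{Fae08}, stated here
for prefix-independent goals. Its proof only uses the tree of paths, so it is
unaffected by our placing colors on moves. A strategy $\sigma$ is admissible
if and only if every finite path $\rho$ consistent with $\sigma$ satisfies two
conditions:
\begin{description}
\item[(A1)] if $\rho$ ends in a winning state, then all plays that extend
$\rho$ and are consistent with $\sigma$ are winning;
\item[(A2)] if $\rho$ ends in a c-winning state, then at least one such play
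is winning.
\end{description}

\section{Comparing Winning Criteria}

Figure~\ref{fig-doors} shows that an admissible strategy need not beat a fatal
handicap. Tenacity supplies what is missing.

\begin{lemma}\label{lem-fatal}
If an admissible strategy is tenacious against a fatal handicap $H$, then it
beats $H$.
\end{lemma}
\begin{proof}
It suffices to show that a play which starts in $\win(H)$ stays there.
Player~2 has no move that leaves $\win(H)$. A state of $\win(H)$ projects to a
c-winning state, from which the strategy moves to a c-winning state, by (A2).
The lift of that state is winning because $H$ is fatal.
\qed
\end{proof}

\subsection{Tenacious Strategies}

The next proof is an instance of identification by enumeration~\cite{Gol67}.

\begin{theorem}\label{thm-exists}
Every game with a prefix-independent goal has an admissible strategy that is
tenacious against all handicaps.
\end{theorem}
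\begin{proof}
A \emph{hypothesis} is a triple $(H,x,t)$, where $H$ is a handicap,
$x\in\win(H)$ and $t\in\mathbb N$. Up to isomorphism there are countably many
hypotheses, and we fix an enumeration of them. A hypothesis is \emph{alive} at
time $t'\ge t$ if the play between times $t$ and $t'$ lifts to a path from $x$
inside $\win(H)$. The strategy applies the first rule that fits.
\begin{enumerate}
\item If the play has entered $\win(G)$, follow forever a strategy that wins
from the state of entry.
\item If some hypothesis is alive, use the first one. If it was in use at the
previous step, go on with the current strategy. Otherwise, start a strategy
that wins in $H$ from the end of the lifted path.
\item If the state is c-winning, follow a winning play. Keep the play of the
previous step, if this rule was applied there and Player~2 has not deviated.
\item Move arbitrarily.
\end{enumerate}

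Plays that enter $\win(G)$ are winning, which gives (A1). Consider any other
play with a suffix that lifts into some $\win(H)$. Some hypothesis is then
alive from some time on. Finitely many hypotheses precede it, and each is
alive during an interval of time. Hence, the hypothesis in use is eventually
constant. From then on, the play lifts to a play consistent with a winning
strategy, so it is winning. This proves tenacity.

For (A2), take a consistent path that ends in a c-winning state. Let Player~2
follow the chosen play under rule~3, and choose a move that the hypothesis
allows under rule~2. If rule~1 is ever applied, or rule~3 is applied forever,
the play is winning. Otherwise, rule~2 is applied at some point. The
hypothesis in use then always survives the next move, so its index never
increases. It is eventually constant, and the play is winning as before.
\qed
\end{proof}
The Appendix shows that handicaps without a finite description can be allowed
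for B\"uchi goals, if they make every state winning, but not for co-B\"uchi
goals.

\subsection{Strategies that Beat Every Handicap}

One may ask for a strategy that beats all simple handicaps, whenever there is
one. Any strategy that beats an inclusion-maximal set of them would do. This
requirement is intractable.

\begin{theorem}\label{thm-hard}
For B\"uchi games, it is coNP-hard to decide whether some strategy beats all
simple handicaps. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm
finds the first move of such a strategy from a given state, even under the
promise that the strategy exists.
\end{theorem}
\begin{proof}
Let $\varphi$ and $\psi$ be CNF formulas on disjoint variables, each with at
least one clause and no empty clause. The goal is to reach a state $t$, whose
only move is a loop. Player~1 owns two states, $s$ and $z$. Player~2 owns a
state for each variable, literal and clause. A variable has moves to its two
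literals. A literal has a move to $z$, and a move to the next variable of its
formula, or to $t$ if there is none. A clause has moves to its literals. State
$z$ has moves to all clauses, and $s$ has moves to the first variables
$x_\varphi$ and $x_\psi$.

Suppose that a simple handicap makes $z$ losing and $x_\varphi$ winning. A path
of the handicap from $x_\varphi$ to $t$ visits one literal of each variable of
$\varphi$, and these literals are winning. Declare them false. All clauses are
losing, since $z$ is. So each clause of $\varphi$ contains a losing literal,
which is true, and $\varphi$ is satisfiable.

Conversely, take an assignment that satisfies $\varphi$. Restrict the variables
of $\varphi$ to move to their false literals, the false literals to move
forward, and the clauses of $\varphi$ to move to true literals. Restrict all
other literals to move to $z$. Then $x_\varphi$ is winning, while $z$ and
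$x_\psi$ are losing. A strategy that beats this handicap must move from $s$ to
$x_\varphi$. Both arguments also apply with the formulas exchanged.

Now let $\psi$ be unsatisfiable. Consider the strategy that moves from $s$ to
$x_\varphi$, and from $z$ to all clauses in rotation. If $z$ is winning in a
simple handicap, then from some clause all paths reach $t$ without passing
through $z$. The strategy then wins from everywhere. If $z$ is losing, so is
$x_\psi$, and the strategy wins from all winning states.

Hence, a strategy that beats all simple handicaps exists if and only if at most
one formula is satisfiable. This proves the first claim. If exactly one is
satisfiable, the first move from $s$ tells which. So the algorithm of the
second claim, run with a clock and a default answer, selects a satisfiable
formula from any pair that contains one. Following~\cite{Sel79}, we apply it to
disjoint copies of $\theta\wedge x$ and $\theta\wedge\neg x$, for each variable
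$x$ in turn. This finds a satisfying assignment of any satisfiable $\theta$.
\qed
\end{proof}

\section{Memory}

Let $\HH$ be a class of handicaps of $G$. A \emph{portfolio} for $\HH$ is a set
of positional strategies of $G$ such that each member of $\HH$ is beaten by one
of them. If Player~1 were told the handicap, he would need no memory. We now
determine what it costs him not to be told.

\subsection{Merging Positional Strategies}

\begin{theorem}\label{thm-upper}
Let $G$ have a prefix-independent goal $F$. Let $\HH$ be a class of handicaps
with at most $k$ states each, which has a portfolio of size $\kappa$.
\begin{enumerate}
\item Some strategy with $\kappa\cdot\sep_F(k)$ memory states is tenacious
against all members of $\HH$.
\item If $F$ is positional and $k\ge|S|$, some strategy with at most
$(\kappa+1)\cdot\sep_F(k)$ memory states is, in addition, admissible. It
therefore beats all fatal members of $\HH$.
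\end{enumerate}
\end{theorem}
\begin{proof}
Order the portfolio cyclically. The memory holds a member of the portfolio,
which chooses the moves, and a state of a $k$-separator, which reads the
colors. When the separator has no transition, the strategy restarts it and
switches to the next member.

A play with finitely many switches has a suffix that the separator accepts, so
it is winning. Suppose that a play has infinitely many switches, and a suffix
that lifts into $\win(H)$, with $H\in\HH$. During this suffix, the strategy
switches to a member $\pi$ that beats $H$, at some $x\in\win(H)$. The part of
$H$ that is reachable from $x$ under $\pi$ is an $F$-graph, with at most $k$
vertices and no dead end. So there is no further switch, a contradiction. This
proves the first statement.

For the second, give all states to Player~1 and take a positional strategy
that wins from all c-winning states. Its moves in $S_2$ define a simple
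handicap $H_0$, whose winning states are the c-winning states of $G$. Its moves
in $S_1$ define a strategy $\pi_0$ that beats $H_0$. Add $H_0$ to $\HH$ and
$\pi_0$ to the portfolio.

Next, modify each member $\pi$ of the portfolio. On $\win(G)$, replace it by
one fixed positional winning strategy. Wherever else it moves from a c-winning
state to a state that is not c-winning, redirect it to a c-winning state. If
$\pi$ beats $H$, so does the modified strategy. Indeed, $\pi$ keeps the play in
$\win(H)$, whose states project to c-winning ones. So the two strategies agree
until the play enters $\win(G)$, and then the modified one wins.

Apply the first construction to the modified portfolio. Condition (A1) holds
because all members agree on $\win(G)$. For (A2), continue a path that ends in
a c-winning state by letting Player~2 move as in $H_0$. The continuation stays
in $\win(H_0)$, so it is winning by tenacity. The last claim is
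Lemma~\ref{lem-fatal}.
\qed
\end{proof}

\subsubsection{Computing tenacious strategies.}
If the goal is positional, the set of all positional strategies is a portfolio
for all simple handicaps. It can be enumerated by a counter. For a parity game
with $n$ states, $d$ priorities and $\kappa$ positional strategies, we obtain
an admissible strategy that is tenacious against all simple handicaps and uses
$\log\kappa+O(\log n\cdot\log(nd))$ bits. It requires solving the game and its
one-player version once, as does the procedure of~\cite{Fae08}. After that,
each move takes polynomial time.

\subsection{From Strategies to Monitors}

We now build games in which a successful strategy must contain many disjoint
copies of something like a separator.

Let $F_0$ be a goal over $C_0$ with a \emph{neutral} color $0$. This means that
$0^\omega\in F_0$, and that inserting finitely many $0$'s before each letter of
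a word does not affect its membership in $F_0$. The \emph{extension} of $F_0$
is the goal $F$ with two new colors $\top$ and $\bot$, defined as follows. A
word is in $F$ if $\bot$ occurs finitely often and, moreover, either $\top$
occurs infinitely often or some suffix is in $F_0$. The extension of the parity
goal over $\{0,\dots,2h\}$ is again a parity goal, with $\top=2h+2$ and
$\bot=2h+3$.

In general, $\sep_F(k)\le k\cdot\sep_{F_0}(k)$. Indeed, a path of an $F$-graph
with $k$ vertices has fewer than $k$ edges of color $\bot$. The edges with
colors in $C_0$, together with a $0$-loop on each vertex, form an $F_0$-graph.
So it suffices to count the $\bot$'s, and to restart a separator for $F_0$
after each new color.

\subsubsection{The game.}
Fix integers $\nu\ge1$ and $r\ge0$. The game $G(\nu,r)$ has goal $F$. It
consists of a start state, two \emph{rooms} and a \emph{lock}. Below, $i$
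ranges over the rooms $\{1,2\}$, and $v,v'$ range over the \emph{names}
$\{1,\dots,\nu\}$. Moves have color $0$ unless another color is given.
\begin{itemize}
\item In the start state $s$, Player~1 moves to $e_1$ or $e_2$. In $e_i$,
Player~2 moves to any $a(i,v)$.
\item In $a(i,v)$, Player~1 either \emph{stays}, moving to $a'(i,v)$, or
\emph{quits}, moving to $s$ with color $\bot$.
\item In $a'(i,v)$, Player~2 either moves to any $a(i,v')$ with any color of
$C_0$, or moves to $\ell_1$.
\item In $\ell_j$, for $1\le j\le r$, Player~1 \emph{types} a bit $\beta$ by
moving to $(j,\beta)$. There, Player~2 either \emph{accepts}, moving to
$\ell_{j+1}$, or \emph{refuses}, moving to $s$ with color $\bot$.
\item The only move of $\ell_{r+1}$ goes to $s$ and has color $\top$.
\end{itemize}

\subsubsection{The handicaps.}
A room will be restricted to follow a \emph{test}, which is an $F_0$-graph
without dead ends. Each vertex of a test has a name, and some vertices are
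initial. Given $k\ge1$, we consider two settings.

In the \emph{visible} setting, $\nu=k$. The tests are all $F_0$-graphs on
$\{1,\dots,k\}$ without dead ends, with at most one edge for each source, color
and target. Each vertex is its own name, and all vertices are initial.

In the \emph{hidden} setting, $\nu=1$ and $F_0$ is the parity goal over
$\{0,\dots,2h\}$, with $h\ge1$. There is a test for each vector
$(\delta_1,\dots,\delta_h)$ of positive integers with product at most $k$. Its
vertices are the vectors of counters $(n_1,\dots,n_h)$ with
$0\le n_j<\delta_j$, and the zero vector is initial. Color $2j$ resets
$n_1,\dots,n_j$. Color $2j-1$ resets $n_1,\dots,n_{j-1}$ and increments $n_j$;
it is available only if $n_j+1<\delta_j$. This is an $F_0$-graph, because on a
path whose largest recurring color is $2j-1$, the counter $n_j$ would grow
forever.

Let $K$ be a test, $w\in\{0,1\}^r$ and $\emptyset\ne I\subseteq\{1,2\}$. In the
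handicap $H(w,K,I)$, Player~2 must accept in $(j,w_j)$ and must refuse in
$(j,1-w_j)$. Each room $i\in I$ has states $a(i,x)$ and $a'(i,x)$ for the
vertices $x$ of $K$, and these project according to their names. From $e_i$,
she can move to the initial vertices. From $a'(i,x)$, she can follow an edge of
$K$ or move to $\ell_1$. A room outside $I$ is left as it is.

Let $\HH$ be the class of these handicaps. They have at most $4k+3r+4$ states,
and they are simple in the visible setting. Let $\pi_{i,w}$ be the positional
strategy that enters room $i$, stays in it, quits the other room, and types
$w$. If $i\in I$, it wins from every state of $H(w,K,I)$. Indeed, $\bot$ occurs
at most once, and the play either sees $\top$ infinitely often or ends up
following $K$. So \emph{all members of $\HH$ are fatal, and $\HH$ has a
portfolio of size $\kappa=2^{r+1}$}. Since all their states are winning, a
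strategy that is tenacious against them beats them.

\subsubsection{Monitors.}
A \emph{letter} is a pair made of a color of $C_0$ and a name. A path of a test
spells a word: each edge contributes its color and the name of its target. A
\emph{monitor} is a finite set $Q$ with a substochastic $Q\times Q$ matrix
$P_c$ for each letter $c$. For a finite word $u$, let $P_u$ be the product of
the matrices of its letters. The probability that $u$ \emph{survives} from $q$
is the sum of row $q$ of $P_u$. For an infinite word, we take the limit over
its prefixes.

A monitor is \emph{sound} if every infinite word whose color sequence is not in
$F_0$ survives with probability~0, from every state. It \emph{tolerates} a test
if, for each initial vertex $x$, it has a state from which all words spelled
from $x$ survive with probability~1.

\begin{lemma}\label{lem-extract}
Let $\sigma$ have finite memory $M$. Suppose that $\sigma$ is deterministic and
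beats all members of $\HH$, or that we are in the hidden setting and $\sigma$
beats them all almost surely. Then some sound monitor with at most
$4\nu|M|/\kappa$ states tolerates all tests. If $\sigma$ is deterministic, the
entries of its matrices are $0$ and $1$.
\end{lemma}
\begin{proof}
Fix $w$ and $K$. Play $\sigma$ from $s$ in $H(w,K,\{1,2\})$, against an
opponent who moves uniformly at random. This gives a finite Markov chain on
pairs made of a state and a memory. Choose a reachable bottom strongly
connected component $B(w,K)$. The random opponent is a mixture of deterministic
ones, so $\bot$ occurs finitely often with probability~1. Hence, no transition
of $B(w,K)$ has color $\bot$.

Let $Q_w$ be the set of triples $(i,v,m)$ such that some $B(w,K)$ contains a
pair $(a(i,x),m)$ in which $x$ has name $v$. Start from $a(i,v)$ with memory
$m$, for such a triple, and let Player~2 move to the lock and accept
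everything. Then $\sigma$ stays and types $w$ with probability~1, because
anything else would give a transition of color $\bot$ in $B(w,K)$. So the
$2^r$ sets $Q_w$ are pairwise disjoint. Fix $w$ such that
$|Q_w|\le 2\nu|M|/2^r=4\nu|M|/\kappa$.

We define a monitor on $Q_w$. Suppose that, from $a(i,v)$ with memory $m$,
Player~2 answers a stay by moving to $a(i,v')$ with color $c$. The entry of
$P_{(c,v')}$ from $(i,v,m)$ to $(i,v',m')$ is the probability that $\sigma$
stays and has memory $m'$ after her move. All other entries are zero.

The monitor tolerates each test $K$. State $s$ can be reached from everywhere
in the chain, so $B(w,K)$ contains a pair with state $s$, and hence one with
state $e_i$, for some $i$. It then contains a pair $(a(i,x),m)$ for each
initial vertex $x$. From such a pair, as long as Player~2 follows $K$, the
chain remains in $B(w,K)$ and $\sigma$ never quits.

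Finally, the monitor is sound. Let $(i,v,m)\in Q_w$. For some $K$, there is a
path $\rho$ from $s$ in $H(w,K,\{1,2\})$ that, with positive probability, is
played and leads to this triple. The projection of $\rho$ also lifts to
$H(w,K,\{3-i\})$, where room $i$ is unrestricted. There, Player~2 can follow
$\rho$ and then play any infinite word $u$, for as long as $\sigma$ stays. If
$u$ survives from $(i,v,m)$ with positive probability, then with positive
probability the play has the colors of $u$, up to a prefix and inserted $0$'s.
Since $\sigma$ beats this handicap, surely or almost surely, the color sequence
of $u$ is in $F_0$.
\qed
\end{proof}

\subsection{Deterministic Strategies}

In the visible setting a monitor reads names, whereas a separator reads colors
only. Forgetting the names yields a nondeterministic automaton. For positional
goals, it can be determinized at no cost. This is the saturation argument
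of~\cite{CFGO22}, which we include for completeness.

\begin{lemma}\label{lem-saturate}
Let $F_0$ be positional, with a neutral color, and let $U$ be a nonempty
$F_0$-graph. Some deterministic automaton, whose states are the vertices of
$U$, accepts the color sequences of all infinite paths of $U$, and only words
of $F_0$.
\end{lemma}
\begin{proof}
Add a $0$-loop to each vertex; the result is still an $F_0$-graph. Let $x\ne y$
be vertices. We claim that a $0$-edge can be added between them, in one of the
two directions, with the same effect.

Give all vertices to Player~2. Add a state $p$ of Player~1, with $0$-moves to
$x$ and $y$. For each edge that enters $x$ or $y$, add a copy that enters $p$.
Player~1 wins from everywhere, by moving from $p$ to the target of the copied
edge. So he also wins with a positional strategy, say the one that moves to
$x$. Add a $0$-edge from $y$ to $x$. On an infinite path, each use of this
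edge, except at the very beginning, follows an old edge into $y$. These two
edges can be replaced by a passage through $p$ with the same colors. So the
color sequence is in $F_0$, which proves the claim.

Treat all pairs in turn. Write $x\ge y$ if some path of $0$-edges leads from
$x$ to $y$. This is a total preorder. The automaton starts in a greatest
vertex. On color $c$, it moves from $x$ to a greatest target of a $c$-edge
whose source is at most $x$, if there is such an edge. An infinite run expands
into a path by inserting $0$'s, so accepted words are in $F_0$. Along a path
$y_0y_1\cdots$ of $U$, the run $x_0x_1\cdots$ exists and satisfies
$x_j\ge y_j$, by induction on $j$.
\qed
\end{proof}

\begin{theorem}\label{thm-det}
Let $F_0$ be a positional prefix-independent goal with a neutral color, and let
$F$ be its extension. For all $k\ge1$ and $r\ge0$, there is a game with goal
$F$ and $4k+3r+4$ states, and a class of fatal simple handicaps with a
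portfolio of size $\kappa=2^{r+1}$, such that every deterministic strategy that
beats them all has at least
\[
 \frac{\kappa\cdot\sep_{F_0}(k)}{4k}
\]
memory states.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem-extract} in the visible setting. Let $U$ be the graph on
the states of the monitor that has a $c$-edge from $q$ to $q'$ whenever
$P_{(c,v)}(q,q')=1$ for some $v$. By soundness, $U$ is an $F_0$-graph. Any
$F_0$-graph with at most $k$ vertices becomes a test if we merge duplicate
edges and add vertices and $0$-loops. By tolerance, the color sequences of its
infinite paths occur in $U$. So Lemma~\ref{lem-saturate} gives a $k$-separator
for $F_0$ with at most $4k|M|/\kappa$ states.
\qed
\end{proof}
For the same class, Theorem~\ref{thm-upper} gives a strategy with at most
$\kappa\cdot k'\cdot\sep_{F_0}(k')$ memory states, where $k'=4k+3r+4$.

\subsection{Randomized Strategies}

We turn to the hidden setting. There is only one name, so we regard monitors
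as reading the colors $1,\dots,2h$. The test for $(\delta_1,\dots,\delta_h)$
spells exactly the finite words in which, for each $j$, every factor over
$\{1,\dots,2j-1\}$ has fewer than $\delta_j$ occurrences of $2j-1$. We call
this language $L(\delta_1,\dots,\delta_h)$.

At first sight, randomness should help a great deal.

\begin{example}
Consider a monitor that watches one odd color. It counts the occurrences of
that color since the last larger one, and dies when the count reaches $k$.
After each letter, with probability $\frac12$, it resets the count and picks an
odd color at random. It has only $hk$ states and tolerates all tests. Every
ultimately periodic losing word survives with probability~0. However, for
$h,k\ge2$ it is not sound: the losing word $3\,2\,3\,22\,3\,222\cdots$ survives
with positive probability.
\end{example}
A lower bound must therefore use words with ever longer pauses. During a pause
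the monitor forgets everything except the recurrent class that it has fallen
into. We count these classes, and then show that they form a monitor for the
remaining colors.

Fix a sound monitor with $h\ge1$, and an integer $\delta\ge1$. Let
\[
 X_\delta=\{1^j2 : 0\le j<\delta\},\qquad
 T_\delta=\frac1{\delta+1}\Bigl(\mathrm{Id}+\sum_{x\in X_\delta}P_x\Bigr).
\]
A \emph{$\delta$-class} is a nonempty set $A\subseteq Q$ such that the
restriction of $T_\delta$ to $A$ is stochastic and irreducible. From a state of
$A$, each word of $X_\delta$ survives and leads into $A$ with probability~1.
Distinct $\delta$-classes are disjoint. We write $\CC_\delta$ for the set of
$\delta$-classes. Classes for different values of $\delta$ may overlap, but
each of them accounts for a state of its own.

\begin{lemma}\label{lem-count}
$|Q|\ge\sum_{\delta\ge1}|\CC_\delta|$.
\end{lemma}
\begin{proof}
Let $\dist(q)$ be the largest $j$ such that $1^j$ survives from $q$ with
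probability~1. It is finite, because $1^\omega$ is losing. If $\dist(q)>0$,
then color $1$ leads from $q$, with positive probability, to some $q'$ with
$\dist(q')=\dist(q)-1$.

For $A\in\CC_\delta$, let $D(A)$ be the least value of $\dist$ on $A$. We have
$D(A)\ge\delta-1$, since $1^{\delta-1}2\in X_\delta$. Start from a state that
attains $D(A)$, and take $\delta-1$ steps as above. We reach a state
$f(\delta,A)$ such that
\[
 \dist(f(\delta,A))=D(A)-\delta+1 .
\]
From this state, color $2$ leads into $A$ with probability~1.

We show that $f$ is injective. Let $f(\delta,A)=f(\delta',A')$, with
$\delta'\le\delta$. Reading $2$ shows that $A$ and $A'$ have a common state.
All of $A'$ can be reached from it by words of $X_{\delta'}^*$. As
$X_{\delta'}\subseteq X_\delta$, these words never lead out of $A$. So
$A'\subseteq A$, and $D(A')\ge D(A)$. The displayed equation gives
$\delta'-\delta=D(A')-D(A)\ge0$. Hence $\delta'=\delta$, and then $A'=A$.
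\qed
\end{proof}

The matrix $T_\delta$ is substochastic and has a positive diagonal. By the
theory of finite Markov chains, its powers converge to a matrix
$T_\delta^\infty$. Row $q$ of this matrix is
$\sum_{A\in\CC_\delta}\alpha_{q,A}\,\mu_A$, where $\mu_A$ is the stationary
distribution of $A$, and $\alpha_{q,A}$ is the probability of reaching $A$ from
$q$. For $c\in\{3,\dots,2h\}$, we can therefore define a substochastic matrix
$P'_c$ on $\CC_\delta$ by
\begin{equation}\label{eq-quotient}
 \mu_A\,P_c\,T_\delta^\infty=\sum_{A'\in\CC_\delta}P'_c(A,A')\,\mu_{A'} .
\end{equation}
We call this monitor the \emph{$\delta$-quotient}. After subtracting $2$ from
each color, it is a monitor over $1,\dots,2(h-1)$. If $h=1$ it has no colors,
and tolerating the empty vector just means having a state.

\begin{lemma}\label{lem-quotient}
The $\delta$-quotient is sound. If the given monitor tolerates
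$(\delta,\delta_2,\dots,\delta_h)$, then the $\delta$-quotient tolerates
$(\delta_2,\dots,\delta_h)$.
\end{lemma}
\begin{proof}
Write $T$ for $T_\delta$, and call \emph{mass} of a row vector the sum of its
entries. The matrix $T^t$ is the expectation of $P_x$, where $x$ is a
concatenation of $t$ independent uniform elements of
$X_\delta\cup\{\varepsilon\}$.

Suppose that a losing word $c_1c_2\cdots$ over $\{3,\dots,2h\}$ survives from
$A$ in the quotient, with probability $\eta>0$. By~(\ref{eq-quotient}), the
vector $\mu_AP_{c_1}T^\infty\cdots P_{c_n}T^\infty$ has mass at least $\eta$,
for every $n$. Choose $t_j$ such that
$\|T^{t_j}-T^\infty\|\le\eta\,2^{-j-1}$, in the norm given by the largest sum
of absolute values in a row. Substochastic matrices have norm at most~1. So we
can replace the factors one at a time, and find that
\[
 \mu_A\,P_{c_1}T^{t_1}\cdots P_{c_n}T^{t_n}
\]
has mass at least $\eta/2$, for every $n$.

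Draw independent words $x_j$ as above, with $t_j$ elements each. The last mass
is the expected probability that $c_1x_1\cdots c_nx_n$ survives from a state
drawn from $\mu_A$. By bounded convergence, the infinite word
$c_1x_1c_2x_2\cdots$ survives with expected probability at least $\eta/2$. So
one such word survives with positive probability from some state. The $x_j$
only contain the colors $1$ and $2$, so this word is losing. This contradicts
the soundness of the given monitor.

For the second statement, let all words of $L(\delta,\delta_2,\dots,\delta_h)$
survive from $q$ with probability~1. Let $c_1\cdots c_n$ be a word over
$\{3,\dots,2h\}$ that, after subtracting $2$, belongs to
$L(\delta_2,\dots,\delta_h)$. Every word $x_0c_1x_1\cdots c_nx_n$ with
$x_j\in X_\delta^*$ belongs to $L(\delta,\delta_2,\dots,\delta_h)$. Indeed, its
runs of $1$'s are shorter than $\delta$, and the colors $1$ and $2$ do not
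affect the other counters. So row $q$ of $T^tP_{c_1}T^t\cdots P_{c_n}T^t$ has
mass~1, for every $t$. In the limit, we get
\[
 \sum_{A\in\CC_\delta}\alpha_{q,A}\cdot
 \Pr[\,c_1\cdots c_n\text{ survives from }A\,]=1 .
\]
The case $n=0$ gives $\sum_A\alpha_{q,A}=1$. So there is a class $A$ with
$\alpha_{q,A}>0$, and all these words survive from $A$ with probability~1.
\qed
\end{proof}

\begin{theorem}\label{thm-monitor}
A sound monitor over the colors $1,\dots,2h$ that tolerates all vectors
$(\delta_1,\dots,\delta_h)$ with product at most $k$ has at least $b(k,h)$
states.
\end{theorem}
\begin{proof}
Let $g(k,h)$ be the number of such vectors. We prove by induction on $h$ that
$|Q|\ge g(k,h)$. For $h=0$, this says that $Q$ is nonempty. Let $h\ge1$ and
$1\le\delta\le k$. By Lemma~\ref{lem-quotient}, the $\delta$-quotient is sound
and tolerates all vectors with product at most $\lfloor k/\delta\rfloor$. By
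Lemma~\ref{lem-count} and the induction hypothesis,
\[
 |Q|\ \ge\ \sum_{\delta=1}^k|\CC_\delta|
 \ \ge\ \sum_{\delta=1}^k g(\lfloor k/\delta\rfloor,h-1)\ =\ g(k,h).
\]
Among the vectors counted by $g(k,h)$, exactly $b(k,h)$ consist of powers of
two.
\qed
\end{proof}

\begin{theorem}\label{thm-rand}
For all $h,k\ge1$ and $r\ge0$, there is a parity game with $3r+8$ states and
$2h+4$ priorities, and a class of fatal handicaps with at most $4k+3r+4$ states
and a portfolio of size $\kappa=2^{r+1}$, such that every randomized strategy
that beats them all almost surely has at least $\kappa\cdot b(k,h)/4$ memory
states.
\end{theorem}
\begin{proof}
In the hidden setting, Lemma~\ref{lem-extract} gives a sound monitor with at
most $4|M|/\kappa$ states that tolerates all tests. Apply
Theorem~\ref{thm-monitor}.
\qed
\end{proof}
For parity goals, the upper and lower bounds now meet.

\begin{corollary}\label{cor-parity}
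Let $d\ge6$ and $2\le\kappa\le2^{k/11}$. Consider parity games with $d$
priorities and at most $k$ states, and classes of fatal handicaps with at most
$k$ states and a portfolio of size at most $\kappa$. The worst-case number of
memory states needed to beat such a class is
\[
 \kappa\cdot\binom{\lfloor\log k\rfloor+\lfloor d/2\rfloor}{\lfloor d/2\rfloor},
\]
up to a factor polynomial in $k$ and $d$. This holds for deterministic
strategies, even if only simple handicaps are allowed. If all handicaps are
allowed, it also holds for randomized strategies that must win almost surely.
For $\kappa=2$ and $d=k$, the bound is $k^{\Theta(\log k)}$.
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thm-upper} and the separators
of~\cite{JL17,CDFJLP19}. For the lower bounds, let $k_0=\lfloor k/11\rfloor$,
$r=\lfloor\log\kappa\rfloor-1$ and $h=\lfloor d/2\rfloor-2$. Then
$4k_0+3r+4\le k$ and $2h+4\le d$. Let $F_0$ be the parity goal over
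$\{0,\dots,2h\}$. The reachable part of a $k_0$-separator for $F_0$ is a soundmonitor that tolerates all tests, so $\sep_{F_0}(k_0)\ge b(k_0,h)$ by
Theorem~\ref{thm-monitor}. Theorems~\ref{thm-det} and~\ref{thm-rand} thus give
at least $\kappa\cdot b(k_0,h)/8k$ memory states. The parameters of the
binomial coefficients $b(k_0,h)$ and $b(k,\lfloor d/2\rfloor)$ differ by
constants, so their ratio is polynomial in $d$ and $\log k$.
\qed
\end{proof}

\section{Conclusions and Future Work}

Against a hostile opponent with an unknown finite-state handicap, Player~1 can
be both admissible and tenacious, for every prefix-independent goal. He can no
longer be positional. For parity goals, in the range of
Corollary~\ref{cor-parity}, the worst-case memory is the number of strategies
to be tried times the size of a universal tree, up to a polynomial factor.
Against handicaps with hidden states, private randomness does not lower it.

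Three questions remain open. We do not know whether private randomness helps
against \emph{simple} handicaps, since Lemma~\ref{lem-count} does not apply to
monitors that read names. Theorem~\ref{thm-det} uses the colors $\top$ and
$\bot$, and it would be good to characterize the memory for goals that lack
them. Finally, Theorem~\ref{thm-hard} does not settle the exact complexity of
beating all simple handicaps.

\section*{Appendix: Handicaps without a Finite Description}

A \emph{ban} is an arbitrary set $B$ of finite paths, each of which ends with a
move of Player~2. It lists the patterns that she cannot produce. A strategy
\emph{wins under $B$} from $s$ if every consistent play from $s$ with no factor
in $B$ is winning. We call $B$ \emph{decisive} if some strategy wins under $B$
from every state. A game may have uncountably many decisive bans, so they
cannot be enumerated as in Theorem~\ref{thm-exists}.

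\begin{theorem}
Every B\"uchi game has a strategy that wins from every state under every
decisive ban. Some co-B\"uchi game has no such deterministic strategy.
\end{theorem}
\begin{proof}
In a B\"uchi game, play in rounds. In each round, take the least $L\ge1$ such
that Player~1 can force the next $L$ moves to contain a target color or to form
a path that has not occurred so far, and do so. Such an $L$ exists, because a
path longer than the history has not occurred.

Let $B$ be decisive. By K\"onig's lemma, there is $L_B$ such that Player~1 can
force, from each state, a target color or a banned factor within $L_B$ moves.
On a play with no banned factor, all rounds therefore have $L\le L_B$. A round
without a target color produces a new path of length at most $L_B$. So there
are finitely many such rounds, and the play is winning.

For the second statement, let Player~1 repeatedly guess a bit that Player~2
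then announces. He wins if he errs finitely often. For an infinite bit sequence
$y$, let $B_y$ ban the paths whose announced bits do not form a factor of $y$.
For each finite $u$, always guessing $0$ wins under $B_{u0^\omega}$. So a
strategy $\sigma$ that wins under all decisive bans eventually guesses $0$
along $u0^\omega$. We can then choose $n_1<n_2<\cdots$ such that $\sigma$ errs
at every $1$ of $y=0^{n_1}10^{n_2}1\cdots$. But $B_y$ is decisive. Player~1
guesses $0$ until he has seen two $1$'s, and their distance determines all
later bits. This is a contradiction.
\qed
\end{proof}

\end{document}
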